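# The Price of Exact Fairness in Collaborative Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative *Bayesian optimization* (BO), $n$ parties pool their evaluations of one objective function, and each party earns the function values at its own queries. Giving all parties the same query in every iteration is exactly fair, but this *lockstep* strategy appears to waste most evaluations. This paper shows that, on a finite domain with Gaussian noise of known variance, lockstep can nearly match any algorithm on each objective function. For functions in a known ball of a reproducing kernel Hilbert space, the expected regret per party grows by a factor $1+\varepsilon$ and an additive term. For Matérn-$\nu$ kernels in $d$ dimensions, this term is $\tilde O(n^{d/(2\nu)})$, and no exactly fair algorithm improves the exponent in the worst case over domains and priors. For kernels of rank $D$, the factor is $1$ and the additive term is $\tilde O(D^{3/2})$. In that case, lockstep reproduces the data of any adaptive algorithm exactly, and the exponent $3/2$ is optimal for exact reproduction. When evaluations are verifiable, these results yield a payment-free mechanism that is exactly fair, exactly incentive-compatible, and within the same bounds of the unconstrained optimum for every prior on the ball.

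## 1. Introduction

Parties who optimize the same costly black-box function can save evaluations by sharing data. Sim et al. (2021) observed that such a collaboration must also be fair, since function values are often real rewards and no party wants to explore poor inputs for the others. They proposed a notion of fair regret and an algorithm with a parameter that trades fairness against efficiency. They motivated this trade-off by the redundancy of assigning one query to everybody. They also left open the design of an algorithm that is both fair and incentive-compatible without payments.

*How much does fairness really cost?* The natural benchmark is the best unconstrained algorithm for the problem at hand, which may be far better than a worst-case rate. Such an algorithm can visit $nT$ different inputs in $T$ iterations, while a *lockstep* algorithm, which gives all parties the same query, visits only $T$. With a few unrelated arms, spare observations can be stored until the benchmark asks for them again. In BO, the benchmark may never repeat a query.

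We show that the redundancy is nevertheless almost harmless. The mediator runs the benchmark internally, and has all $n$ parties evaluate about one in every $n$ of its queries. If these queries are chosen well, their replicates have nearly the same information matrix as the full list. A small initial reserve of data covers the difference, and the mediator can then answer *every* query of the benchmark. Under Gaussian noise of known variance, our contributions are:

- Converting any algorithm into an exactly fair one, losing a factor $1+\varepsilon$ and an additive term on each function in a known norm ball. For Matérn and finite-rank kernels, this term is polylogarithmic in the horizon (Sec. 3);
- Removing the factor for kernels of rank $D$, at an additive cost of $\tilde O(D^{3/2})$ (Sec. 3);
- Proving that the first additive term is optimal up to logarithms in the worst case, and that the exponent $3/2$ is optimal for exact reproduction of data (Sec. 4);
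- Solving the open problem above when evaluations are verifiable, with a guarantee against the unconstrained optimum of the given prior. For a *Gaussian process* (GP) prior with the squared exponential kernel, the loss is polylogarithmic in $nT$ (Sec. 5).

To the best of our knowledge, these are the first bounds on the price of exact fairness in BO that hold for each objective function and each prior on the ball. Related work is discussed in Sec. 6.

## 2. Problem Formulation and Background

There are $n\ge2$ parties and $T\ge2$ iterations. Let $N\triangleq nT$ and $\ell\triangleq\log N$. As in Sim et al. (2021), the domain $\mathcal X$ is finite. In iteration $t$, a mediator assigns a query $x_t^i$ to each party $i$, who observes $f(x_t^i)$ plus independent $\mathcal N(0,\sigma^2)$ noise with known $\sigma>0$.

Let $k$ be a kernel with $k(x,x)\le1$, and let $D$ be its rank on $\mathcal X$. Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with features that span $\mathbb R^D$. A function in the reproducing kernel Hilbert space has the form $f=\langle\theta,\phi(\cdot)\rangle$, with norm $\|f\|_k=\|\theta\|$. The notation $\tilde O$ hides polylogarithmic factors in $N$ and in the displayed quantities, with $B$ (a norm bound) and $\sigma$ fixed.

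### 2.1. Regret and Utility

Let $x^*$ maximize $f$, and let $r(x)\triangleq f(x^*)-f(x)\in[0,2\|f\|_k]$. The *cumulative utility* (CU) of party $i$ is $U_t^i\triangleq\sum_{t'\le t}f(x_{t'}^i)$.

A *sequential algorithm* $A$ is any randomized rule that makes $N$ queries $x_1,\dots,x_N$, seeing each observation before its next query. Its *transcript* is the list of queries and observations. Its *regret per party* is
$$\bar R_A(f)\triangleq\frac1n\,\mathbb E\sum_{s=1}^N r(x_s).$$
Every collaborative algorithm is a sequential algorithm, since its batches can be listed one query at a time.

### 2.2. Fairness and Its Price

A lockstep algorithm is *exactly fair*: on every run, all parties have the same CU in every iteration. Our lower bound uses a weaker requirement. An algorithm is *$\kappa$-fair* under a prior $P$ if, with probability at least $7/8$, $|U_t^i-U_t^j|\le\kappa$ for all $i,j,t$.

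Let $\mathrm{OPT}(P)$ and $\mathrm{LOCK}(P)$ be the infima of $\mathbb E_{f\sim P}\bar R_A(f)$ over all collaborative algorithms and over all lockstep algorithms, respectively.

*Remark 1.* For generalized Gini weights that sum to one, the fair regret $S_T$ of Sim et al. (2021) telescopes to $Tf(x^*)$ minus the Gini-weighted mean of the final CUs. It is therefore at least the average regret of the parties, with equality in lockstep. So our comparisons with $\mathrm{OPT}$ also compare fair regrets, for all weights at once. We do not equalize sums of *noisy* observations.

## 3. Collaborative BO in Lockstep

### 3.1. A Reserve of Information

The mediator keeps a *reserve* $(V,Z)$, consisting of a $D\times D$ matrix and a vector. It aims to maintain $Z\sim\mathcal N(V\theta,V)$. With $a\triangleq\phi(x)/\sigma$, there are two operations at an input $x$:

- **Deposit.** All parties evaluate $x$ and observe $y^1,\dots,y^n$. Add $naa^\top$ to $V$ and $a\sum_iy^i/\sigma$ to $Z$. This takes one iteration.
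- **Withdrawal.** This requires $V-aa^\top\succ0$ and takes no iteration. Draw a fresh $\zeta\sim\mathcal N(0,1)$ and set
$$\hat y\triangleq a^\top V^{-1}Z+\sqrt{1-a^\top V^{-1}a}\;\zeta .$$
Subtract $aa^\top$ from $V$ and $a\hat y$ from $Z$. The answer is $\sigma\hat y$.

Let $v(x)\triangleq\sqrt n\,\phi(x)/\sigma$. Given $A$ and a parameter $L\ge1$, the lockstep algorithm $\hat A$ is as follows.

1. **Initialize** in one of two ways.
   - (I) Set $V=\lambda I$ and draw $Z\sim\mathcal N(0,\lambda I)$.
   - (II) Set $V=0$ and $Z=0$. Deposit at $D$ inputs whose features have the largest absolute determinant.
2. **Fill.** While $\max_x v(x)^\top V^{-1}v(x)>1/L$, deposit at a maximizer.
3. **Run.** For $s=1,\dots,N$:
   - obtain $x_s$ from $A$ and a bit $\xi_s$ from a *selector*, and deposit at $x_s$ if $\xi_s=1$;
   - if a withdrawal at $x_s$ is not possible, deposit at $x_s$ (a *top-up*), after which it is possible;
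   - withdraw at $x_s$ and give the answer to $A$.

The collaboration stops after $T$ deposits. If step 3 ends earlier, all parties evaluate a fixed input in the remaining iterations. For the analysis, we let step 3 run to its end. The selector sees only the queries and its own random numbers.

**Lemma 1.** *If step 1 leaves $Z\sim\mathcal N(V\theta,V)$, then the transcript given to $A$ has the law of a run of $A$ on $f$. It is also independent of the selector's random numbers.*

Its proof is in Appendix A.1. The hypothesis holds for (II). It holds only approximately for (I), which omits the unknown mean $\lambda\theta$.

Let $m$ be the number of deposits in steps 1 and 2, and let $W$ be the resulting $V$. Both are deterministic. Put $\psi(x)\triangleq W^{-1/2}v(x)$, so that $\|\psi(x)\|^2\le1/L$, and put $\psi_s\triangleq\psi(x_s)$. No top-up occurs if
$$I+\sum_{t\le s}\Big(\xi_t-\frac1n\Big)\psi_t\psi_t^\top\succ0\quad\text{for all }s\le N. \tag{1}$$
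Indeed, this matrix is $W^{-1/2}(V-aa^\top)W^{-1/2}$ at the $s$-th test, provided there was no earlier top-up. The selector must therefore keep (1) while choosing only about $T$ queries.

### 3.2. Selecting the Common Queries

The *independent selector* draws the $\xi_s$ independently from $\mathrm{Bernoulli}((1+\eta)/n)$. It keeps (1) by oversampling.

The *balancing selector* keeps (1) by cancellation, using the self-balancing walk of Alweiss et al. (2021). A walk with parameter $c\ge1$ starts at $w=0$. Given a vector $g$ with $\|g\|\le1$, it draws a sign $\chi$ with mean $-\langle w,g\rangle/c$ and adds $\chi g$ to $w$. If $|\langle w,g\rangle|>c$, it *fails* and uses a uniform sign. The next lemma is essentially theirs, and we prove it in Appendix A.3.

**Lemma 2.** *For a fixed sequence of at most $N$ inputs, the walk fails with probability at most $2Ne^{-c/2}$. If $G_s$ is the event of no failure in the first $s$ steps, then $\mathbb E[e^{\langle b,w_s\rangle}\mathbf 1_{G_s}]\le e^{c\|b\|^2/2}$ for every vector $b$.*

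Let $J\triangleq\lceil\log_2N\rceil$ and $p\triangleq\lceil2^J/n\rceil/2^J$, so that $1/n\le p\le1/n+1/N$ and $p\le1/2$. Define
$$g(x)\triangleq3^{-1/2}\big(L\,\psi(x)\psi(x)^\top,\ \phi(x),\ 1\big).$$
Its norm is at most $1$, with the Frobenius norm on the first component.

The selector keeps $J$ walks and rounds $p$ one binary digit at a time, as in Lovász et al. (1986). For query $x_s$, it starts from $q=p$. For $j=J,\dots,1$, if $q$ is an odd multiple of $2^{-j}$, it feeds $g(x_s)$ to walk $j$ and adds $2^{-j}\chi$ to $q$. The final value of $q$ is $\xi_s\in\{0,1\}$.

### 3.3. Regret Bounds

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $B>0$. Use initialization (I) and the independent selector, with $\eta=\varepsilon/3$, $\lambda=\eta^2/(4\ell B^2)$ and $L=3\ell/\eta$. For every sequential algorithm $A$ and every $f$ with $\|f\|_k\le B$,*
$$\bar R_{\hat A}(f)\le(1+\varepsilon)\,\bar R_A(f)+3Bm+7B/\varepsilon .$$
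*Always $m=\tilde O(D/\varepsilon)$. For a Matérn-$\nu$ kernel and any finite $\mathcal X\subset[0,1]^d$,*
$$m\le C\Big(\frac{\ell}{\varepsilon}\Big)^{1+\frac d{2\nu}}\Big(\frac{\ell\,nB^2}{\varepsilon^2\sigma^2}\Big)^{\frac d{2\nu}},$$
*where $C$ depends only on $\nu$, $d$ and the lengthscale.*

Its proof is in Appendix A.2. Nothing is assumed about $A$, which need not even use the kernel $k$. The Matérn bound does not depend on $|\mathcal X|$ and depends on $T$ only through $\ell$. So, for fixed $n$, whenever the benchmark's regret grows polynomially in $T$, exact fairness costs only a factor $1+o(1)$.

**Theorem 2.** *Use initialization (II) and the balancing selector, with $c=2\log(4N^3)$ and $L=4\sqrt{c(c+5D)}$. Let*
$$h\triangleq D(\sqrt{D\ell}+\ell)\log(2D\ell)=\tilde O(D^{3/2}).$$
*For every sequential algorithm $A$ and every $f=\langle\theta,\phi(\cdot)\rangle$:*

*(a) the transcript produced by step 3 has exactly the law of a run of $A$ on $f$;*

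*(b) with probability at least $1-1/N$, step 3 ends within $T+O(h)$ iterations;*

*(c) $\bar R_{\hat A}(f)\le\bar R_A(f)+O(h\|f\|_k)$.*

*All implied constants are absolute.*

Its proof is in Appendix A.3. Informally, the walks hold the error in (1) at about $\sqrt D/L$ throughout the run. So $L\approx\sqrt D$ suffices, and filling the reserve takes about $LD$ iterations.

## 4. Lower Bounds

*Can a different fair algorithm avoid the additive term?* The next result covers all nearly fair algorithms, whether or not they work in lockstep.

**Theorem 3.** *Fix $B,\sigma>0$.*

*(a) Fix a Matérn-$\nu$ kernel on $[0,1]^d$. For all large $n$, there are a finite domain, a horizon polynomial in $n$, a prior $P$ on $\{\|f\|_k\le B\}$, and $K=\Theta((n/\log^2n)^{d/(2\nu)})$ such that $\mathrm{OPT}(P)=O(K/\log n)$, while every $\kappa$-fair algorithm with $\kappa<\sigma\log n/(2\sqrt n)$ has expected regret $\Omega(K)$ per party.*

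*(b) For $D\ge10$ and $n$ large in terms of $D$, there are a kernel of rank at most $D$, a horizon polynomial in $n$, and a prior $P$ on the same ball such that $\mathrm{OPT}(P)=O(B)$, while every $0$-fair algorithm has expected regret $\Omega(BD)$ per party.*

Its proof is in Appendix A.4. Thus, even if $1+\varepsilon$ is replaced by any constant, the additive terms in Theorem 1 can improve only by logarithmic factors. In the hard instance, one of many poor inputs carries a faint signal that identifies the maximizer. Unconstrained parties split the search, while fair parties must inspect the inputs together.

*Remark 2.* Some restriction on $\kappa$ is needed. If $n$ is a power of two, a tolerance of $O(\ell\|f\|_k)$ is free. Given any collaborative algorithm, pair up the queries of each batch. Let a walk on the vectors $(\phi(x)-\phi(x'))/2$ decide which query of each pair goes to the first half of the parties. Recurse, with a separate walk for each group. The input of each walk is independent of its own random numbers. So, by Lemma 2 with $c=O(\ell)$, all walks satisfy $|\langle\theta,w\rangle|\le c\|\theta\|$ throughout, with probability at least $7/8$. Splitting a group of size $j$ shifts the mean CU of each half by at most $2c\|\theta\|/j$. Hence every party stays within $2c\|\theta\|$ of the overall mean.

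The exponent in Theorem 2(b) is also optimal.

**Theorem 4.** *For all large $D$ and all $n\ge2$, there are a linear kernel of rank $D$ and a nonadaptive algorithm $A$ with $N'\le nD^2$ queries such that the following holds. Suppose that, for every $\theta\in\mathbb R^D$, a lockstep procedure terminates almost surely and outputs a transcript with exactly the law of $A$. Then it almost surely uses $N'/n+\Omega(D^{3/2})$ iterations.*

Its proof is in Appendix A.5. The procedure may be adaptive and may know $A$. The obstruction is integrality: lockstep buys information in units of $n$ observations.

## 5. Fairness with Incentive Compatibility

Applying Theorems 1 and 2 to nearly optimal collaborative algorithms bounds the price of fairness for each prior.

**Corollary 1.**

*(a) For every prior on $\{\|f\|_k\le B\}$, with $m$ as in Theorem 1, $\mathrm{LOCK}\le(1+\varepsilon)\mathrm{OPT}+3Bm+7B/\varepsilon$.*

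*(b) For every prior on the span of the features, $\mathrm{LOCK}\le\mathrm{OPT}+O(h\,\mathbb E\|f\|_k)$.*

*(c) For a zero-mean GP prior with the squared exponential kernel, $\mathrm{LOCK}\le\mathrm{OPT}+\mathrm{polylog}(N)$. This is uniform over finite $\mathcal X\subset[0,1]^d$, for fixed $d$, $\sigma$ and lengthscale.*

Part (c) is proved in Appendix A.6.

Now let each party maximize its own expected CU under a common prior with $\mathbb E\|f\|_\infty<\infty$. Assume that the mediator can verify queries and observations. Assume also that information passes only through the mediator or within a deviating coalition.

The mediator commits to the following mechanism. It runs a lockstep algorithm attaining $\mathrm{LOCK}$, which exists by backward induction, and publishes the pooled data after each iteration. A *violation* occurs if a party evaluates a different input or does not hand in its observation. At the first violation, the mediator withholds that iteration's data and ends the collaboration.

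**Proposition 1.** *At the start of any iteration with no previous violation:*

*(a) no party can increase its expected CU by deviating alone, which includes leaving to run any algorithm;*

*(b) no coalition can increase the average expected CU of its members by more than $\mathrm{LOCK}-\mathrm{OPT}$, evaluated at the current posterior and remaining horizon.*

Its proof is in Appendix A.7. Barnea et al. (2026) showed that algorithms with common actions can be sustained in equilibrium, and part (a) is a simple instance of this principle. What is new is Corollary 1, which shows that restricting to such algorithms loses almost nothing. Together they give a mechanism that is exactly fair, individually rational, incentive-compatible and nearly optimal for the given prior.

## 6. Related Work

The closest work on incentives is that of Barnea et al. (2026). Their mechanism preserves the regret of multi-armed bandit algorithms that give all agents the same arm, and they show that this guarantee fails for general algorithms. Our theorems convert general algorithms to that form in Gaussian kernel bandits.

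A lockstep team is a single learner with noise variance $\sigma^2/n$, so worst-case bounds for small noise (Iwazaki & Takeno, 2025) apply to it. Such bounds do not compare it with a given algorithm on a given function. Table 1 lists other related approaches.

*Table 1. Summary of related works.*

| Description | References |
|---|---|
| Queue reductions for arbitrary algorithms, with a cost growing with the number of arms | Joulani et al. (2013); Howson et al. (2024) |
| Parallel BO with distinct queries, losing a constant factor or a term polynomial in the horizon | Desautels et al. (2014); Sugiura et al. (2026) |
| Repeated queries for particular acquisition functions | Calandriello et al. (2022) |
| Envy in realized bandit rewards | Ben-Porat et al. (2025) |

Several of our tools are known. The withdrawal is Gaussian data splitting, which underlies the comparison of linear normal experiments (Hansen & Torgersen, 1974) and data fission (Leiner et al., 2025). Step 2 follows the initialization of Desautels et al. (2014), and (II) uses a barycentric spanner (Awerbuch & Kleinberg, 2008). The selectors are related to online row sampling (Cohen et al., 2016) and kernel thinning (Dwivedi & Mackey, 2024). Poor but informative inputs, used in Theorem 3, appear in Lattimore & Szepesvári (2017).

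## 7. Conclusion

Under Gaussian noise, giving every party the same query is nearly as efficient as any other strategy. We determined its additive price, given a constant multiplicative slack, for Matérn and finite-rank kernels up to logarithms. With verifiable evaluations, incentive compatibility costs nothing further.

Three questions remain. With a factor of exactly $1$, our bounds on the price in *regret* are $\Omega(D)$ and $\tilde O(D^{3/2})$, since Theorem 4 concerns exact reproduction only. Tolerances between those of Theorem 3 and Remark 2 are not characterized. Finally, we give no efficient way to compute the optimal lockstep algorithm of Sec. 5.

## A. Proofs

Let $Y\in[0,2T\|f\|_k]$ be the regret of each party on a run of $\hat A$. Since $r\ge0$, stopping after $T$ deposits can only reduce regret. So, if no top-up occurs,
$$Y\le2\|f\|_k\,m+\sum_{s=1}^N\xi_sr(x_s)+2\|f\|_k\Big(T-\sum_{s=1}^N\xi_s\Big)_+. \tag{2}$$

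### A.1. Proof of Lemma 1

Draw the random numbers of $A$ and of the selector in advance. Let $\mathcal F$ be generated by these numbers and the answers given so far. The next operation, its input and $V$ are all $\mathcal F$-measurable. We show by induction that $Z\sim\mathcal N(V\theta,V)$ given $\mathcal F$.

A deposit adds an independent $\mathcal N(naa^\top\theta,naa^\top)$ vector, which preserves the claim.

For a withdrawal, $V-aa^\top\succ0$ implies $a^\top V^{-1}a<1$. Given $\mathcal F$, the pair $(\hat y,Z)$ is Gaussian with
$$\mathbb E\hat y=a^\top\theta,\qquad\mathrm{Var}(\hat y)=1,\qquad\mathrm{Cov}(Z,\hat y)=a.$$
Hence $Z-a\hat y$ is independent of $\hat y$, with mean $(V-aa^\top)\theta$ and covariance $V-aa^\top$. The claim thus persists after the answer is added to $\mathcal F$.

Each answer is therefore $\mathcal N(f(x_s),\sigma^2)$ given $\mathcal F$. So the transcript has the required law for every value of the selector's random numbers. ∎

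### A.2. Proof of Theorem 1

**The ideal run.** First suppose that step 1 draws $Z\sim\mathcal N(\lambda\theta,\lambda I)$. By Lemma 1, the $\xi_s$ are independent of the transcript. Condition on the transcript, and put $X_t\triangleq(1/n-\xi_t)\psi_t\psi_t^\top$. These independent matrices act on a space of dimension at most $N$.

For $0\le z\le\eta$, the inequality $1-e^{-z}\ge z/(1+z)$ gives
$$\mathbb E\,e^{z(1/n-\xi_t)}\le\exp\Big(\frac zn-\frac{1+\eta}{n}\cdot\frac z{1+z}\Big)\le1 .$$
Since $X_t$ has rank at most one and $\eta L\|\psi_t\|^2\le\eta$, it follows that $\mathbb E\,e^{\eta LX_t}\preceq I$.

For independent symmetric matrices and $\beta>0$, Theorem 3.6 of Tropp (2012) states that
$$\Pr\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge1\Big)\le e^{-\beta}\,\mathrm{tr}\exp\Big(\sum_t\log\mathbb E\,e^{\beta X_t}\Big).$$
Take $\beta=\eta L=3\ell$ and a union bound over $s$. Then (1) fails with probability at most $N^2e^{-3\ell}=1/N$.

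Next, $\mathbb E\sum_s\xi_sr(x_s)=(1+\eta)\bar R_A(f)$. The sum $\Xi\triangleq\sum_s\xi_s$ has mean $(1+\eta)T$ and variance at most $(1+\eta)T$. Since $(T-\Xi)_+\le(\Xi-\mathbb E\Xi)^2/(4\eta T)$, we get $\mathbb E(T-\Xi)_+\le1/(2\eta)$. By (2),
$$\mathbb E_{\rm ideal}Y\le(1+\eta)\bar R_A(f)+2Bm+B/\eta+B .$$

**The actual run.** The two runs differ only in the law of the initial $Z$. Let $\Lambda$ be the likelihood ratio of the actual law to the ideal one. Under the actual law, $\log\Lambda\sim\mathcal N(\mu^2/2,\mu^2)$, where $\mu^2=\lambda\|\theta\|^2\le\eta^2/(4\ell)$. Since $\mu^2/2\le\eta/8$,
$$\Pr(\log\Lambda>\eta)\le\exp\big(-2\ell\,(7/8)^2\big)\le1/N .$$
Hence $\mathbb EY\le e^\eta\,\mathbb E_{\rm ideal}Y+B$. The regret bound follows from $(1+\eta)e^\eta\le1+\varepsilon$ and $e^\eta\le1.4$.

**The size of the reserve.** Let $\varrho\triangleq\lambda\sigma^2/n$, and let $\mathbf K$ be the kernel matrix of the $m$ inputs of step 2. Each deposit multiplies $\det V$ by more than $1+1/L$. So
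$$\frac m{2L}\le m\log(1+1/L)\le\log\det(I+\mathbf K/\varrho). \tag{3}$$
The right side is at most $D\log(1+m/\varrho)$. This gives $m=O(LD\log(2+LD/\varrho))=\tilde O(D/\varepsilon)$.

For the Matérn kernel, put $\omega\triangleq2\nu/d$. For every $j\ge1$, there are $j$ points at which noise-free observations leave posterior variance $O(j^{-\omega})$ throughout $[0,1]^d$ (Wu & Schaback, 1993; Kanagawa et al., 2018, Sec. 5). Thus all features lie within squared distance $O(j^{-\omega})$ of one $j$-dimensional subspace. The eigenvalues of $\mathbf K$ after the $j$-th therefore sum to $O(mj^{-\omega})$.

Taking $j=\lfloor i/2\rfloor$ shows that the $i$-th eigenvalue is at most $C'mi^{-1-\omega}$. This also holds for $i=1$, since $\mathrm{tr}\,\mathbf K\le m$. The right side of (3) is then at most
$$\int_0^\infty\log\big(1+C'(m/\varrho)\,t^{-1-\omega}\big)\,dt=O\big((m/\varrho)^{1/(1+\omega)}\big).$$
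So $m=O(L^{1+1/\omega}\varrho^{-1/\omega})$, which is the stated bound. ∎

### A.3. Proofs of Lemma 2 and Theorem 2

**Lemma 2.** We use induction on $s$, for all $b$ at once. Let $g$ be the $s$-th input. The event $G_s$ is determined before the $s$-th sign is drawn. On this event, Hoeffding's lemma gives
$$\mathbb E\big[e^{\langle b,w_s\rangle}\mid\text{past}\big]\le\exp\big(\langle b',w_{s-1}\rangle+\langle b,g\rangle^2/2\big),\qquad b'\triangleq b-\langle b,g\rangle g/c .$$
Since $\|g\|\le1\le c$, we have $\|b'\|^2\le\|b\|^2-\langle b,g\rangle^2/c$. The induction hypothesis for $b'$ proves the moment bound. By Markov's inequality with $b=\pm g$, the first failure occurs at a given step with probability at most $2e^{-c/2}$. ∎

**Theorem 2.** Part (a) is Lemma 1.

*The size of the reserve.* Use the $D$ vectors $v(x)$ chosen in step 1 as a basis. By Cramer's rule and maximality of the determinant, every $v(x)$ has coordinates in $[-1,1]$. After $m'$ deposits in step 2, $V$ has trace at most $D(1+m')$ in this basis. Hence $m'\log(1+1/L)\le D\log(1+m')$, and
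$$m=D+m'=O(LD\log(LD))=O(h).$$

*The rounding error.* Condition on the transcript, which is independent of the selector's random numbers. The inputs of walk $j$ depend only on the transcript and on the walks with larger index. So Lemma 2 applies to each walk.

Let $G$ be the event that no walk fails. Then $\Pr(G^c)\le2N^2e^{-c/2}$. With $w^{(j)}_s$ denoting the state of walk $j$ after query $s$,
$$S_s\triangleq\sum_{t\le s}(\xi_t-p)\,g(x_t)=\sum_{j=1}^J2^{-j}w_s^{(j)} .$$
The weights sum to less than one, so convexity gives $\mathbb E[e^{\langle b,S_s\rangle}\mathbf 1_G]\le e^{c\|b\|^2/2}$. For every $b\neq0$ and $z>0$, therefore,
$$\Pr\big(G,\ \langle b,S_s\rangle>z\|b\|\big)\le e^{-z^2/(2c)}. \tag{4}$$
We apply (4) in three ways.

1. Let $H_s\triangleq\sum_{t\le s}(\xi_t-p)\psi_t\psi_t^\top$. There is a set of at most $9^D$ unit vectors $e$ such that $\|H\|\le2\max_e|e^\top He|$ for all symmetric $H$ (Vershynin, 2018, Ch. 4). Take $b=\pm(ee^\top,0,0)$ and $z=\sqrt{c(c+5D)}=L/4$. Outside an event of probability $2Ne^{-c/2}$, we get $\|H_s\|\le2\sqrt3\,z/L<1$ for all $s$. Since $p\ge1/n$, this implies (1).
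2. Take $b=\pm(0,0,1)$ and $z=c$. Outside an event of probability $2e^{-c/2}$, we get $|\sum_s\xi_s-Np|\le\sqrt3\,c$.
3. Take $b=(0,-\theta,f(x^*))$ and $z=c$. Here $r(x)=\sqrt3\langle b,g(x)\rangle$ and $\|b\|\le\sqrt2\|\theta\|$. Outside an event of probability $e^{-c/2}$, we get $\sum_s(\xi_s-p)r(x_s)\le\sqrt6\,c\|\theta\|$.

Including $G^c$, the total exceptional probability is at most $4N^2e^{-c/2}=1/N$. Otherwise there is no top-up. Since $T\le Np\le T+1$, the number of deposits is at most $T+m+1+\sqrt3\,c$, which proves (b).

On the same event, (2) and $p\le1/n+1/N$ give
$$Y\le\frac1n\sum_sr(x_s)+O\big((m+c)\|\theta\|\big).$$
The exceptional event adds at most $2T\|\theta\|/N\le\|\theta\|$ to the expectation. Together with (a), this proves (c). ∎

### A.4. Proof of Theorem 3

**The instance.** Let $K$ be a positive multiple of $8$, and let $0<\alpha\le\beta/4$. Set
$$T\triangleq\max\{K,\lceil n\beta^2K^2/\sigma^2\rceil\},\qquad\tau\triangleq\frac{\beta K}{16T}\le\frac\beta{16}.$$
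The domain is $\{x_+,x_-,z_1,\dots,z_K\}$. The prior is uniform over the functions $f_{j,s}$, with $j\le K$ and $s=\pm1$, defined by
$$f_{j,s}(x_\pm)=\beta\pm s\tau,\qquad f_{j,s}(z_i)=s\alpha\,\mathbf 1\{i=j\}.$$
The maximizer is $x_s$. The regret of $x_{-s}$ is $2\tau$, and the regret of each $z_i$ lies in $[3\beta/4,\,2\beta]$.

**An unconstrained algorithm.** Let $M\triangleq\lceil8\sigma^2\alpha^{-2}\log(2K^2)\rceil$, and suppose $M\le n$. Evaluate each $z_i$ $M$ times, using $\lceil KM/n\rceil$ iterations. Take the sign $\hat s$ of the sample mean with the largest absolute value, and evaluate $x_{\hat s}$ afterwards. With probability at least $1-1/K$, all sample means have error below $\alpha/2$, and then $\hat s=s$. So
$$\mathrm{OPT}\le2\beta KM/n+3\beta. \tag{5}$$

**Any $\kappa$-fair algorithm with $\kappa<\alpha/2$.** Say that $z_i$ is *opened* in the first iteration in which some party evaluates it. It is opened *jointly* if all parties evaluate it in that iteration.

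Let $Q_s$ be the law of the run when $f(z_j)$ is changed to $0$ in $f_{j,s}$. Let $Q_0$ be the law when, in addition, $f(x_\pm)=\beta$. Pinsker's inequality gives
$$\mathrm{TV}(Q_s,Q_0)\le\tau\sqrt N/(2\sigma)\le1/32.$$
The run under $f_{j,s}$ can be coupled with $Q_s$ so that they agree up to and including the choice of the batch that opens $z_j$. They agree throughout if $z_j$ is never opened. Consider three events, with probabilities averaged over the prior.

1. *$z_j$ is opened, but not jointly.* Two utilities in that iteration differ by at least $\alpha$. So two CUs differ by at least $\alpha/2$ just before or just after it. By fairness, the probability is at most $1/8$.
2. *$z_j$ is among the first $K/8$ inputs opened jointly.* Under $Q_0$, the average probability over $j$ is at most $1/8$. By the coupling, the actual probability is at most $1/8+1/32$.
3. *$z_j$ is never opened, and more than half of all evaluations are at $x_s$.* Under $Q_0$, the average probability over $s$ is at most $1/2$. By the coupling, the actual probability is at most $1/2+1/32$.

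With probability at least $3/16$, none of these events occurs. Then either $K/8$ inputs were opened jointly, or at least half of the evaluations have regret at least $2\tau$. In both cases, the regret per party is at least $\beta K/16$. Its expectation is therefore at least $\beta K/128$.

**Part (a).** Place the $z_i$ on a grid of spacing $\Theta(K^{-1/d})$, with $x_\pm$ at constant distance from the grid and from each other. The Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$ (Kanagawa et al., 2018). So a smooth bump of height $1$ and width $w\le1$ has norm $O(w^{-\nu})$. Restriction to $\mathcal X$ does not increase the norm. Hence $\|f_{j,s}\|_k\le C_0(\beta+\alpha K^{\nu/d})$ for a constant $C_0$.

Take $\beta=B/(2C_0)$ and $\alpha=\sigma\log n/\sqrt n$. Let $K$ be the largest multiple of $8$ with $\alpha K^{\nu/d}\le\beta$. For large $n$, we have $\alpha\le\beta/4$ and $M=O(n/\log n)$. So (5) gives $\mathrm{OPT}=O(K/\log n)$.

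**Part (b).** Use orthonormal features, with $\beta=B/2$ and $\alpha=\beta/4$. Let $K$ be the largest multiple of $8$ not exceeding $D-2$. Then $\|f_{j,s}\|_k\le B$, and (5) gives $\mathrm{OPT}\le5\beta$ once $n\ge KM$. ∎

### A.5. Proof of Theorem 4

The inputs are the pairs $\{i,j\}\subset\{1,\dots,D\}$, with features $(e_i+e_j)/\sqrt2$. For a set $E$ of pairs, let $A_E$ evaluate each pair in $E$ exactly $\lfloor n/2\rfloor$ times. Put $q\triangleq\lfloor n/2\rfloor/n\in[1/3,1/2]$, so that $N'/n=q|E|$.

**Exactness forces domination.** For any data set, define $V\triangleq\sum aa^\top$ and $Z\triangleq\sum ay/\sigma$, summing over its observations. Its likelihood ratio for $\theta$ against $0$ is $\exp(\langle\theta,Z\rangle-\theta^\top V\theta/2)$, even under adaptive sampling and stopping. Let $(V,Z)$ refer to the procedure's real data, and $(V_E,Z_E)$ to its output transcript. The matrix $V_E$ is deterministic.

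Suppose that $V-V_E$ has a negative eigenvalue with positive probability under $\theta=0$. There are countably many possible values of $V$. So there are a matrix $V'$, a unit vector $e$ with $e^\top V'e<e^\top V_Ee$, and a number $C$ such that
$$\{V=V',\ \|Z\|\le C,\ \|Z_E\|\le C\}$$
has probability $\pi>0$ under $\theta=0$.

Now take $\theta=te$ with $t>0$. Bound the probability of $\|Z_E\|\le C$ from below using the real data, and from above using the law of $A_E$. This gives
$$\pi\exp\big(-Ct-t^2e^\top V'e/2\big)\le\exp\big(Ct-t^2e^\top V_Ee/2\big),$$
which is false for large $t$. Hence $V\succeq V_E$ almost surely under $\theta=0$. By absolute continuity, the same holds under every $\theta$.

**Domination needs extra iterations.** If the procedure spends $w_{ij}$ iterations on the pair $\{i,j\}$, domination means that
$$\Delta_E\triangleq\sum_{i<j}\big(w_{ij}-q\,\mathbf 1\{\{i,j\}\in E\}\big)(e_i+e_j)(e_i+e_j)^\top\succeq0 .$$
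The number of iterations beyond $N'/n$ is $\mathrm{tr}(\Delta_E)/2$. For each $E$, fix nonnegative integers $w_{ij}$ that minimize this trace subject to $\Delta_E\succeq0$. Let $H$ be the largest of these minimal traces.

By the Gilbert–Varshamov bound, there are $\exp(\Omega(D^2))$ sets $E$ whose pairwise symmetric differences have size $\Omega(D^2)$. If $\{i,j\}$ belongs to exactly one of $E$ and $E'$, then the $(i,j)$ entry of $\Delta_E-\Delta_{E'}$ lies in $\mathbb Z\pm q$. Its absolute value is thus at least $1/3$. So the corresponding matrices $\Delta_E$ are $\Omega(D)$-separated in Frobenius norm.

Let $\Gamma$ be a $D\times D$ matrix of independent standard Gaussians. Sudakov's inequality states that a $\rho$-separated finite set $\mathcal S$ satisfies $\mathbb E\max_{\Delta\in\mathcal S}\langle\Gamma,\Delta\rangle=\Omega(\rho\sqrt{\log|\mathcal S|})$. Also, $\mathbb E\|\Gamma\|\le2\sqrt D$ (for both facts, see Vershynin, 2018, Ch. 7). Since $\Delta_E\succeq0$, we have $\langle\Gamma,\Delta_E\rangle\le\|\Gamma\|\,\mathrm{tr}(\Delta_E)$. Therefore
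$$\Omega(D^2)\le\mathbb E\max_E\langle\Gamma,\Delta_E\rangle\le2\sqrt D\,H .$$
So $H=\Omega(D^{3/2})$, and a set $E$ attaining $H$ proves the theorem. ∎

### A.6. Proof of Corollary 1(c)

For lengthscale $l$, we can write $f=\sum_{\boldsymbol\alpha}\theta_{\boldsymbol\alpha}\phi_{\boldsymbol\alpha}$, summing over multi-indices. The coefficients are independent standard Gaussians, and
$$\phi_{\boldsymbol\alpha}(x)\triangleq e^{-\|x\|^2/(2l^2)}\,\frac{x^{\boldsymbol\alpha}}{l^{|\boldsymbol\alpha|}\sqrt{\boldsymbol\alpha!}} .$$
On $[0,1]^d$, the sum $\sum_{\boldsymbol\alpha}2^{|\boldsymbol\alpha|}\|\phi_{\boldsymbol\alpha}\|_\infty$ is finite.

Let $f_0$ keep the terms with $|\boldsymbol\alpha|\le\lceil2\log_2N\rceil$, and put $\tau\triangleq\|f-f_0\|_\infty$. By Minkowski's inequality, $\mathbb E\|f\|_\infty^2=O(1)$ and $\mathbb E\tau^2=O(N^{-4})$. The truncated kernel has rank $O(\ell^d)$, and the norm of $f_0$ for this kernel has expectation $O(\ell^{d/2})$.

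For any algorithm with $N$ observations, the runs on $f$ and $f_0$ are within $\tau\sqrt N/(2\sigma)$ in total variation. Also, the two regret functions differ by at most $2\tau$ at each input. Hence
$$|\bar R(f)-\bar R(f_0)|\le2\tau T+\|f\|_\infty\,\tau T\sqrt N/\sigma .$$
By Cauchy–Schwarz, this has expectation $O(1)$. Apply Theorem 2(c) to $f_0$ with the truncated kernel, and use this comparison for both $A$ and $\hat A$. ∎

### A.7. Proof of Proposition 1

Fix a strategy of a deviating party. A lockstep algorithm can imitate it by having all parties evaluate whatever the deviator would evaluate. It shows the strategy all $n$ observations of each iteration that ends without a violation. From the first violation on, it shows only the deviator's own observation.

The deviator's CU then has the same law as each party's CU under this lockstep algorithm. Its expected regret is therefore at least $\mathrm{LOCK}$ for the current posterior and remaining horizon. Compliance attains this value, which proves (a).

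For a coalition, let its members follow their joint strategy, and let every nonmember copy the queries of one member chosen uniformly at random. Before a violation, all queries coincide, so the strategy can be given the pooled data. From the first violation on, it is given only the members' data.

This defines a collaborative algorithm whose expected regret per party equals the average expected regret of the members. That average is therefore at least $\mathrm{OPT}$, while compliance gives $\mathrm{LOCK}$. This proves (b). ∎
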